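# Deterministic Computation of Expected Kernels Without Compatibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zeng, Vergari and Van den Broeck showed that the expectation of a kernel under two probabilistic circuits is computable in polynomial time when both circuits and the kernel split their variables along one tree. We remove the requirement that the two distributions be compatible, for classes of kernels that include the RBF and exponentiated Hamming kernels. For circuits structured by arbitrary, unrelated trees, we give a deterministic polynomial-time algorithm. Its error is at most $\varepsilon$ times the maximum mean discrepancy (MMD) between the distributions, times their distance from compatibility. It is therefore exact in the compatible case, and it always yields a fully polynomial-time approximation scheme (FPTAS) for the MMD. For circuits that are only smooth and decomposable, we give a deterministic quasi-polynomial algorithm whose error is relative to the norms of the two mean embeddings. We complement both algorithms with #P-hardness results.

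## 1 Introduction

Kernel methods compare distributions through their mean embeddings in a Hilbert space [Gretton et al., 2012]. The inner product of two embeddings is an *expected kernel* $M_k(p,q)$, a sum with exponentially many terms. Plain Monte Carlo estimates it with a small absolute error. That says little when the embeddings, or their difference, have exponentially small norm.

Li et al. [2021, Theorem 4.3] compute $M_k(p,q)$ exactly in time $O(|p||q||k|)$ when $p$, $q$ and $k$ are compatible circuits. Compatibility forces all three to follow one hierarchical partition of the variables, called a *vtree*. Two models learned separately will generally have different vtrees, and many circuits have none. Moving a circuit exactly to another vtree can require exponential size [Pipatsrisawat and Darwiche, 2010].

In this paper we dispense with compatibility in two steps. First, let $p$ and $q$ follow arbitrary vtrees. In deterministic time polynomial in the input size and $1/\varepsilon$, we compute $M_k(p,q)$ with error at most
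$$\varepsilon\cdot \mathrm{MMD}(p,q)\cdot\delta ,$$
where $\delta\le \mathrm{MMD}(p,q)$ is the distance from $q$ to the circuits of a chosen width on the vtree of $p$ (Theorem 4.3). The algorithm builds a single circuit that achieves this bound for all $p$ of that width at once.

Second, let $p$ and $q$ be any smooth and decomposable probabilistic circuits. In deterministic quasi-polynomial time we compute $M_k(p,q)$ with error $\varepsilon\sqrt{M_k(p,p)M_k(q,q)}$ (Theorem 4.7).

We then apply the first result to model fitting and to ensembles. The contribution is theoretical. Our exponents are not optimized, and on compatible inputs the algorithm of Li et al. remains faster.

## 2 Expected Kernels

We consider $n\ge2$ variables with finite domains and write $\mathbf x=(x_1,\dots,x_n)$ for an assignment. Functions on finite sets carry the Euclidean inner product, so $\|\cdot\|$ is the Frobenius norm on matrices. A kernel is *positive definite* if its matrix is positive semidefinite.

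**Definition 2.1 (Expected kernel).** For a positive definite kernel $k$ and real functions $p,q$, let
$$M_k(p,q)=\sum_{\mathbf x,\mathbf x'}p(\mathbf x)q(\mathbf x')k(\mathbf x,\mathbf x'),\qquad \mathrm{MMD}^2(p,q)=M_k(p-q,p-q).$$

Without compatibility, even deciding whether $M_k(p,q)>0$ is NP-hard. The standard reduction gives each literal occurrence of a 3-CNF its own bit. It takes $p$ uniform on the assignments satisfying every clause, $q$ uniform on the consistent assignments, and $k$ the Kronecker delta.

Errors must therefore be measured on a scale other than $M_k(p,q)$. The next theorem limits the possible scales. Its circuit terminology is defined in Section 3, and its proof is in Section 8.

**Theorem 2.2.** *Fix $c>0$ and a rational $\lambda\in[0,1)$. Let $k_\lambda(\mathbf x,\mathbf x')=\lambda^{d_H(\mathbf x,\mathbf x')}$ on binary vectors, where $d_H$ is the Hamming distance and $0^0=1$. Estimating $M_k(p,q)$ is #P-hard under Turing reductions in each of the following settings.*

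*(a) $k=k_\lambda$, both $p$ and $q$ are structured PCs, and the allowed error is $\mathrm{MMD}^{2+c}(p,q)$. The same holds for error $\varepsilon\,\mathrm{MMD}^2(p,q)$ with $\varepsilon$ given in binary.*

*(b) $k=k_\lambda$, $q$ is a structured PC, $p$ is a mixture of two structured PCs, and the allowed error is $\mathrm{MMD}^2(p,q)$.*

*(c) Both $p$ and $q$ are structured PCs, $k$ is a positive-valued, positive definite kernel given as a signed sum of fully factorized functions, and the allowed error is $\mathrm{MMD}^2(p,q)/24$.*

Part (a) shows that the error $\varepsilon\,\mathrm{MMD}^2$ of our first algorithm has the best possible order, and that its dependence on $1/\varepsilon$ cannot be made polylogarithmic. Parts (b) and (c) show that neither its hypothesis on the distributions nor its hypothesis on the kernel can be dropped. All three conclusions assume $\mathrm{FP}\ne\#\mathrm P$.

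## 3 Circuit Representation

**Definition 3.1 (Circuit).** A circuit is a directed acyclic graph of input units, product units and weighted sum units. Input units are univariate functions given by tables. The *scope* of a unit is the set of variables below it. The circuit is *smooth* if the inputs of each sum have equal scopes, and *decomposable* if the inputs of each product have disjoint scopes. A *probabilistic circuit* (PC) has nonnegative weights and tables and computes a distribution.

Products have two inputs unless stated otherwise. Parameters are rational, and $|f|$ is the description length of a circuit $f$. For real parameters, our bounds count arithmetic operations, comparisons and square roots instead.

A *vtree* is a rooted full binary tree with leaves $1,\dots,n$. We identify a node with the set of leaves below it. A leaf may hold several variables, or none.

**Definition 3.2 (Structured circuit).** Let $V$ be a vtree. A *$V$-circuit of width $w$* lists at most $w$ functions $f_{S,a}$ of the variables in $S$ at each node $S$. At leaves these are tables. At a node $S$ with children $L$ and $R$,
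$$f_{S,a}=\sum_{b,c}\theta_S(a,b,c)\,f_{L,b}\,f_{R,c}$$
with real weights. The root lists one function, the output. We write $\mathcal C(V,w)$ for the set of such outputs.

Every smooth and structured-decomposable circuit can be put in this form in polynomial time, by listing its units by scope. Compatible circuits share the same $V$.

**Properties of circuits.** The *unfolding* of $f$ at a set $S$ of leaves is the matrix of its values, with rows indexed by assignments to $S$ and columns by assignments to the other leaves. The following facts are standard.

**Proposition 3.3.** *Let $f$ and $g$ have $V$-circuits of widths $a$ and $b$.*

*(i) $V$-circuits of width $a+b$ for $f+g$ and of width $ab$ for $fg$ can be built in polynomial time.*

*(ii) Fixing or summing out variables takes polynomial time and does not increase the width.*

*(iii) The unfolding of $f$ at any node of $V$ has rank at most $a$.*

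For (i), concatenate the lists or take their pairwise products. For (ii), modify the leaf tables. For (iii), note that $f$ is a linear combination of the functions listed at $S$, with coefficients that depend only on the other variables.

## 4 Computation of Expected Kernels Without Compatibility

### 4.1 Circuits on Unrelated Vtrees

By Theorem 2.2(c), it is not enough for the kernel to have small circuits on both vtrees. We require this of a feature map.

**Definition 4.1 (Feature circuits).** A kernel $k$ *factors on $(V,W)$ with width $\kappa$* if
$$k(\mathbf x,\mathbf x')=\sum_{\mathbf z\in[D]^n}\varphi(\mathbf x,\mathbf z)\varphi(\mathbf x',\mathbf z),$$
where $\varphi$ has both a $V$-circuit and a $W$-circuit of width $\kappa$, with leaf $i$ holding $(x_i,z_i)$.

The mean embedding of $p$ is then $\mu_p(\mathbf z)=\sum_{\mathbf x}p(\mathbf x)\varphi(\mathbf x,\mathbf z)$. We have $M_k(p,q)=\langle\mu_p,\mu_q\rangle$ and $\mathrm{MMD}(p,q)=\|\mu_p-\mu_q\|$.

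**Proposition 4.2.** *For any $V$ and $W$, feature circuits can be built in polynomial time for:*

*(a) every product $\prod_i k_i(x_i,x_i')$ of positive definite kernels, with $\kappa=1$;*

*(b) every positive definite kernel on $[d]^n$ given as a function of the Hamming distance;*

*(c) every smooth and decomposable kernel circuit with nonnegative weights, positive definite inputs $k(x_i,x_i')$ and products of any fan-in, whose scopes are nodes of both $V$ and $W$. Here fewer than $n$ dummy leaves are added to the vtrees.*

Part (a) covers the RBF, exponentiated Hamming and Kronecker delta kernels. For $V=W$, part (c) covers the kernel circuits that pass the positive-definiteness test of Li et al. [2021].

We measure the distance of $q$ from compatibility by
$$\delta_{V,w}(q)=\inf_{p'\in\mathcal C(V,w)}\mathrm{MMD}(p',q).$$

**Theorem 4.3.** *Let $V$ and $W$ be arbitrary vtrees. Suppose we are given a $W$-circuit $q$, feature circuits of width $\kappa$ for $k$ on $(V,W)$, an integer $w\ge1$, and $\varepsilon\in(0,1)$. A deterministic algorithm, running in time polynomial in the input size, $w$ and $1/\varepsilon$, constructs a $V$-circuit $h$ such that every $p\in\mathcal C(V,w)$ satisfies*
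$$\bigl|\langle p,h\rangle-M_k(p,q)\bigr|\ \le\ \varepsilon\,\mathrm{MMD}(p,q)\,\delta_{V,w}(q)\ \le\ \varepsilon\,\mathrm{MMD}^2(p,q).\tag{1}$$
*The width of $h$ is $O(\kappa^3w^2n^5\varepsilon^{-4}\log(2D/\varepsilon))$, independently of $|q|$.*

Since $p$ and $h$ are compatible, $\langle p,h\rangle$ is computable exactly by Proposition 3.3.

**Remark.** The error vanishes whenever $q\in\mathcal C(V,w)$, even if no $V$-circuit for $q$ is known. In that case the algorithm, run with the Kronecker delta, returns $h=q$. Exact polynomial-time computation then follows for every kernel circuit on $V$, including those without feature circuits.

The proof is constructive and is summarized in Algorithm 1. Each column of an unfolding of $\mu_q$ is a $W$-circuit, whichever set defines the unfolding. This lets us do exact linear algebra on the columns at the nodes of $V$ while computing only on $W$.

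> **Algorithm 1: A compatible mean embedding**
>
> 1. Set $g=\mu_q$, $m=\kappa w$ and $\eta=(\varepsilon/8n)^2$. If $\|g\|=0$, return $0$.
> 2. List the non-root nodes $S_1,\dots,S_{2n-2}$ of $V$ in post-order.
> 3. For each $t$, select columns of the unfolding of $g$ at $S_t$ by Proposition 4.4. Let $P_t$ be the orthogonal projection onto their span, tensored with the identity on the other variables.
> 4. Build a $V$-circuit for $\tilde g=P_1P_2\cdots P_{2n-2}\,g$.
> 5. Return $h(\mathbf x)=\sum_{\mathbf z}\varphi(\mathbf x,\mathbf z)\tilde g(\mathbf z)$.

For a matrix $G$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, write $\|G\|_{(m)}^2=\sum_{i\le m}\sigma_i^2$ and $\tau_m(G)^2=\sum_{i>m}\sigma_i^2$. Thus $\tau_m(G)$ is the distance from $G$ to the matrices of rank at most $m$.

**Proposition 4.4.** *Let $G$ be an unfolding of a $W$-circuit $g$ on $[D]^n$, let $m\ge1$, and let $0<\eta\le1/2$. In deterministic time $\mathrm{poly}(|g|,m,1/\eta)$ one can select at most*
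$$r=m+\bigl\lceil m\eta^{-2}\bigl(mn\ln D+\ln(1/\eta)\bigr)\bigr\rceil$$
*linearly independent columns of $G$ with the following property. If $P$ is the orthogonal projection onto their span and $R=(I-P)G$, then*
$$\|R\|^2\le2\tau_m(G)^2,\qquad \|R\|_{(m)}^2\le2\eta\,\tau_m(G)^2.\tag{2}$$

The residual need not be small compared with $\tau_m(G)$, but its correlation with every matrix of rank $m$ is. This is enough to control the composed projections.

**Proposition 4.5.** *In Algorithm 1, let $\tau$ be the largest value of $\tau_m$ among the unfoldings of $g$ at $S_1,\dots,S_{2n-2}$. Every $f$ with a $V$-circuit of width $m$ satisfies $\tau\le\|f-g\|$ and*
$$|\langle f,g-\tilde g\rangle|\le8n\sqrt\eta\;\tau\,\|f-g\|.$$

The terms $M_k(p,p)=\|\mu_p\|^2$ and $M_k(q,q)=\|\mu_q\|^2$ are computable exactly, each on its own vtree. Theorem 4.3 with $\varepsilon/2$ therefore has the following consequence.

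**Corollary 4.6.** *Given a $V$-circuit $p$, a $W$-circuit $q$ and feature circuits for $k$ on $(V,W)$, the value $\mathrm{MMD}^2(p,q)$ can be computed within a factor $1\pm\varepsilon$ in deterministic time polynomial in the input size and $1/\varepsilon$.*

### 4.2 Circuits Without a Vtree

For general PCs, Theorem 2.2(b) rules out guarantee (1). We measure the error against the norms of the embeddings instead.

Say that a product kernel has *nonnegative features* if each factor is given as $k_i(a,a')=\sum_{z\in[D]}\varphi_i(a,z)\varphi_i(a',z)$ with $\varphi_i\ge0$. The Kronecker delta and exponentiated Hamming kernels qualify, since their factors are $\lambda\mathbf 1\mathbf 1^\top+(1-\lambda)I$. So does the RBF kernel. On increasing real points its matrix is totally positive [Karlin, 1968], and the nonzero entries of its $LDL^\top$ factorization are ratios of minors.

**Theorem 4.7.** *Let $p$ and $q$ be any smooth and decomposable PCs, and let $k$ be a nonnegative combination of product kernels with nonnegative features. Let $s$ be the input size and $\varepsilon\in(0,1)$. In deterministic time $s^{O(\log^2n)}\varepsilon^{-O(\log n)}$ one can compute $\widehat M$ with*
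$$|\widehat M-M_k(p,q)|\le\varepsilon\sqrt{M_k(p,p)\,M_k(q,q)}.\tag{3}$$
*In particular, $M_k(p,p)$ and $\sum_{\mathbf x}p(\mathbf x)^2$ can be approximated with relative error $\varepsilon$ in this time.*

The last sum is #P-hard to compute exactly [Vergari et al., 2021]. We prove the theorem by recursion on a slightly more general problem.

**Definition 4.8 (Network).** A *piece* is a smooth and decomposable circuit with nonnegative weights and tables, on variables with domain $[D]$. Units with empty scope, which are constants, are allowed. A *$(c,\ell)$-network* consists of at most $c$ pieces $g_j$, each with at most $\ell$ variables and colored red or blue. Every variable belongs to exactly one red piece and one blue piece. The *value* of the network is $\sum_{\mathbf z}\prod_jg_j$, and its *scale* is $\prod_j\|g_j\|$. To *$\xi$-evaluate* it is to compute its value with error at most $\xi$ times its scale.

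We alternate two reductions. The first halves the pieces but triples their number.

**Proposition 4.9.** *Let $\ell\ge2$. The value of a $(4,\ell)$-network whose pieces have at most $u$ units is a sum of the values of at most $u^4$ $(12,\ell/2)$-networks. These can be built in polynomial time, and none has a larger scale than the original.*

The second reduction restores the number of pieces. It replaces the sum over the variables shared by two pieces with a short weighted sum. Below, $f_a$ denotes $f$ with the assignment $a$ substituted.

**Proposition 4.10.** *Let $f,g$ be pieces with at most $\ell$ variables each, and let $T=\sum_af_a\otimes g_a$, where $a$ ranges over the assignments to their shared variables. Let $0<\xi\le1/10$. Using $(\ell D/\xi)^{O(1)}$ $\xi$-evaluations of $(4,\ell)$-networks, one can find at most $\lceil1/\xi\rceil$ assignments $a_i$ and weights $\omega_i\ge0$ such that $\widetilde T=\sum_i\omega_if_{a_i}\otimes g_{a_i}$ satisfies*
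$$\|T-\widetilde T\|\le7\sqrt{\ell\xi}\,\|f\|\|g\|,\qquad\sum_i\omega_i\|f_{a_i}\|\|g_{a_i}\|\le2\|f\|\|g\|.$$

Losing a square root at each of $\log n$ levels would give an exponential running time. We avoid this by treating two disjoint pairs of pieces together, so that only the product of their errors remains.

**Proposition 4.11.** *There is an absolute constant $C$ such that a $(12,\ell)$-network can be $\varepsilon$-evaluated using $(\ell D/\varepsilon)^{O(1)}$ $\xi$-evaluations of $(4,\ell)$-networks, where $\xi=\varepsilon/(C\ell)$. The sizes of the pieces grow by at most a constant factor.*

## 5 Applications

### 5.1 Fitting a Circuit to a Model on Another Vtree

Suppose we wish to fit a member of a family $\mathcal F\subseteq\mathcal C(V,w)$ to $q$ in MMD. One run of Algorithm 1 gives the objective
$$\mathcal L(p)=M_k(p,p)-2\langle p,h\rangle+M_k(q,q),$$
whose dependence on $p$ involves only compatible circuits.

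**Proposition 5.1.** *For $\varepsilon<1/2$, a minimizer of $\mathcal L$ over $\mathcal F$ minimizes $\mathrm{MMD}^2(\cdot,q)$ over $\mathcal F$ within a factor $(1+2\varepsilon)/(1-2\varepsilon)$.*

*Proof.* By (1), $\mathcal L(p)\in(1\pm2\varepsilon)\,\mathrm{MMD}^2(p,q)$ for all $p\in\mathcal F$ simultaneously. ∎

This makes the objective tractable to evaluate. We make no claim about the cost of minimizing it.

### 5.2 Ensembles

**Proposition 5.2.** *Let $p$ and $q$ be mixtures of any number of structured PCs, each on its own vtree. Let $k$ be a product of nonnegative positive definite kernels. Then (3) can be achieved in deterministic time polynomial in the input size and $1/\varepsilon$.*

*Proof.* First let $p$ and $q$ be structured. Apply (1) to $tp$, divide by $t$, and let $t\to\infty$. The error is at most $\varepsilon\|\mu_p\|\delta_{V,w}(q)\le\varepsilon\|\mu_p\|\|\mu_q\|$, since $0\in\mathcal C(V,w)$.

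Now let $p=\sum_{i\le N}p_i$ and $q=\sum_{j\le N}q_j$, with the weights absorbed. Since $k\ge0$, we have $\|\mu_{p_i}\|\le\|\mu_p\|$ and $\|\mu_{q_j}\|\le\|\mu_q\|$. Treat each pair of components with accuracy $\varepsilon/N^2$ and add the results. ∎

## 6 Related Work

Exact algorithms for compatible circuits were organized into a general calculus by Vergari et al. [2021] and Wang et al. [2024]. Zhang et al. [2025] multiply circuits on different vtrees when all scopes are intervals of one variable order. Their time is polynomial if one vtree is linear, and quasi-polynomial if it has logarithmic depth. Theorem 4.3 assumes no relation between the vtrees.

For total variation distance, Bhattacharyya et al. [2026] give a randomized scheme for circuits with a common vtree, and Fu [2026] gives a deterministic one for latent-tree Ising models with a common topology. Meel and de Colnet [2024] approximate model counts of decomposable circuits using randomness. For structured circuits, error (3) can be reached by the randomized overlap estimator of Van den Nest [2011]. We know of no earlier deterministic algorithm with the guarantee of Theorem 4.3, Corollary 4.6 or Theorem 4.7.

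The first algorithm builds on several known ideas. Proposition 4.4 adapts length-squared and adaptive column sampling and the comparison with volumes [Frieze et al., 2004; Deshpande and Vempala, 2006]. Column selection was derandomized for explicit matrices by Deshpande and Rademacher [2010]. The nested projections are those of the hierarchical SVD [Grasedyck, 2010]. For matrices, preserving the distance to all low-rank candidates is the idea behind projection-cost-preserving sketches [Feldman et al., 2013; Cohen et al., 2015]. Approximation by tensor networks of enlarged rank was studied for explicit tensors by Mahankali et al. [2022], and for quantum states with additive error by Bakshi et al. [2024]. What we add is the uniform second-order bound (1) and its deterministic computation from a circuit on another tree.

In the second algorithm, Proposition 4.9 is the classical depth-reduction step [Valiant et al., 1983]. Proposition 4.10 is a greedy form of Maurey's sampling argument, as in kernel herding [Chen et al., 2010]. The new part is the recursion that closes through Proposition 4.11. The proof of Theorem 2.2(c) uses the penalty idea of the projection lemma of Kempe et al. [2006].

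## 7 Conclusion

Expected kernels between circuits on unrelated vtrees can be computed deterministically with an error of second order in the MMD, and this order is optimal unless $\mathrm{FP}=\#\mathrm P$. Without any vtree, a normalized error is achievable in deterministic quasi-polynomial time. We do not know whether the latter bound can be made polynomial.

## 8 Proofs

### Proposition 4.2

Square roots can be avoided throughout. A nonnegative rational $a/b=ab/b^2$ is the squared norm of a rational vector of polynomial length: expand $ab$ in binary, and write each power of two as one square or a sum of two squares.

(a) A rational $LDL^\top$ factorization, with this observation applied to its diagonal, gives $k_i(a,a')=\sum_z\varphi_i(a,z)\varphi_i(a',z)$. Take $\varphi=\prod_i\varphi_i$.

(b) Let $F=\mathbf 1\mathbf 1^\top/d$ with $d\ge2$, and let $E_j$ be the coefficient of $t^j$ in $(F+t(I-F))^{\otimes n}$. The matrices $E_0,\dots,E_n$ are nonzero, mutually orthogonal projections whose entries depend only on the Hamming distance. They therefore span all such matrices, and $k=\sum_j\lambda_jE_j$ with $\lambda_j\ge0$.

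Each $E_j$ has width $n+1$ on every vtree: at each node, list the coefficients of the partial product. Take $\varphi=\sum_je_j(z_0)E_j(\mathbf x,\mathbf z)$, where $\|e_j\|^2=\lambda_j$ and the extra coordinate $z_0$ is stored at leaf 1.

(c) The scopes form a laminar family. Split the products so that each product with scope $S$ has one input for each maximal proper subscope of $S$ in this family. For each scope $S$ with $|S|>1$, insert in both vtrees a new leaf as a sibling of $S$. It holds a feature coordinate $z_S$ and no $x$-variable.

Units with singleton scope have features by (a). Any other unit $a$ with scope $S$ expands as $k_a=\sum_t\gamma_{at}k_t$ over the products $t$ with scope $S$, where $\gamma_{at}\ge0$. Choose vectors $e_{at}$ with $\|e_{at}\|^2=\gamma_{at}$ and with disjoint supports for distinct $t$. Set
$$\varphi_a=\sum_te_{at}(z_S)\prod_{c\text{ input of }t}\varphi_c .$$
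By induction, $\varphi_a$ is a feature map for $k_a$. Each product can be bracketed according to either vtree, which gives both circuits with polynomial size. Once $\mathbf z$ is summed out, the new leaves hold constants and can be removed. ∎

### Proposition 4.4

Write $G_y$ and $R_y$ for the columns indexed by $y$. For the current selection and a set $\mathcal Y$ of column indices, put
$$A(\mathcal Y)=\sum_{y\in\mathcal Y}\|R_y\|^2,\qquad B(\mathcal Y)=\sum_{y\in\mathcal Y}\sum_{y'}\langle R_y,R_{y'}\rangle^2.$$
Over all columns, these are $A=\|R\|^2$ and $B=\sum_i\sigma_i(R)^4$.

*Computing $A$ and $B$.* By Proposition 3.3, $\Gamma(y,y')=\langle G_y,G_{y'}\rangle$ has a $W$-circuit of polynomial size in the variables $(y,y')$. Let $Y$ be the set of selected indices, and let $H$ be the inverse of $(\Gamma(a,b))_{a,b\in Y}$. Then
$$\langle R_y,R_{y'}\rangle=\Gamma(y,y')-\sum_{a,b\in Y}\Gamma(y,a)H_{ab}\Gamma(b,y').$$
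This function and its square have $W$-circuits of polynomial size. So $A(\mathcal Y)$ and $B(\mathcal Y)$ are computable exactly whenever $\mathcal Y$ is defined by fixing some coordinates of $y$. All numbers are recomputed from $g$ and $Y$, so their bit lengths remain polynomial.

We can now choose a column by fixing its coordinates one at a time, in either of two ways.

- A *pivot step* always keeps the part with the largest $A(\mathcal Y)$. It finds $y$ with $\|R_y\|^2\ge A/D^n$.
- A *greedy step* always keeps the part with the largest ratio $B(\mathcal Y)/A(\mathcal Y)$ among those with $A(\mathcal Y)>0$. Parts with $A(\mathcal Y)=0$ have $B(\mathcal Y)=0$, so the ratio never decreases. Selecting the resulting column lowers $A$ by $\|R^\top R_y\|^2/\|R_y\|^2\ge B/A$.

In both cases $R_y\ne0$, so the selected columns stay independent. If $R$ ever vanishes we stop, and (2) holds.

*First phase.* Make $m$ pivot steps, and write $\tau_j=\tau_j(G)$. Before step $j$, the projection has rank $j-1$, so $A\ge\tau_{j-1}^2$. The Gram determinant $\pi$ of the $m$ selected columns is the product of their successive squared residual norms. Hence
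$$\pi\ge D^{-nm}\prod_{j=0}^{m-1}\tau_j^2>0,$$
where positivity holds because $G$ has rank at least $m$.

Appending a column $y$ gives Gram determinant $\pi\|R_y\|^2$. Summing over $y$ and comparing with the sum of all principal minors of $G^\top G$ of order $m+1$, we get
$$\pi A\le\sum_{i_0<\dots<i_m}\prod_{j=0}^m\sigma_{i_j}(G)^2\le\prod_{j=0}^m\tau_j^2.$$
The last inequality uses $i_j>j$. Thus $A\le D^{nm}\tau_m^2$ after this phase.

*Second phase.* Let $\gamma=\eta^2/m$. Make greedy steps while $B>\gamma A^2$, up to a limit of $r-m$ steps. Each step multiplies $A$ by at most $1-\gamma$. If the limit is reached, then $A\le e^{-\gamma(r-m)}D^{nm}\tau_m^2\le\eta\tau_m^2$, which gives (2).

Otherwise $B\le\gamma A^2$ at the end, and Cauchy–Schwarz gives $\|R\|_{(m)}^2\le\sqrt{mB}\le\eta A$. Applying $I-P$ to a best rank-$m$ approximation of $G$ shows that $\tau_m(R)\le\tau_m$. Therefore
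$$(1-\eta)A\le A-\|R\|_{(m)}^2=\tau_m(R)^2\le\tau_m^2,$$
and (2) follows. ∎

### Proposition 4.5

Let $\Delta=\|f-g\|$. By Proposition 3.3(iii), $\tau\le\Delta$. Define
$$f_0=f,\qquad f_t=P_tf_{t-1},\qquad d_t=(I-P_t)f_{t-1},\qquad r_t=(I-P_t)g.$$
Each $P_t$ is an orthogonal projection, so $\langle f,\tilde g\rangle=\langle f_{2n-2},g\rangle$ and
$$\langle f,g-\tilde g\rangle=\sum_t\langle d_t,g\rangle=\sum_t\langle d_t,r_t\rangle.\tag{4}$$

For $j<t$, the set $S_j$ is contained in $S_t$ or disjoint from it. So $P_j$ multiplies the unfolding at $S_t$ by a matrix on the left or on the right, and cannot increase its rank. The same is true of $I-P_t$. Hence $d_t$ has rank at most $m$ at $S_t$. Projecting $r_t$ onto the column space of $d_t$ and using (2) gives
$$|\langle d_t,r_t\rangle|\le\|d_t\|\,\|r_t\|_{(m)}\le\sqrt{2\eta}\,\tau\|d_t\|.\tag{5}$$

It remains to bound the $d_t$. The decomposition $f_t-g=P_t(f_{t-1}-g)-r_t$ is orthogonal, and $(I-P_t)(f_{t-1}-g)=d_t-r_t$. Consequently
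$$\|f_t-g\|^2=\|f_{t-1}-g\|^2-\|d_t-r_t\|^2+\|r_t\|^2.$$
By (2), $\sum_t\|r_t\|^2\le(4n-4)\Delta^2$. Telescoping gives $\sum_t\|d_t-r_t\|^2\le(4n-3)\Delta^2$. The triangle inequality then yields $(\sum_t\|d_t\|^2)^{1/2}\le4\sqrt n\,\Delta$.

By (4), (5) and Cauchy–Schwarz,
$$|\langle f,g-\tilde g\rangle|\le\sqrt{2\eta}\,\tau\cdot\sqrt{2n}\cdot4\sqrt n\,\Delta=8n\sqrt\eta\,\tau\Delta.\qquad∎$$

### Theorem 4.3

By Proposition 3.3, $g=\mu_q$ has a $W$-circuit of polynomial size, so steps 1–3 of Algorithm 1 take polynomial time.

For step 4, write $P_S$ for the projection chosen at node $S$, and $g_{S,a}$ for the columns selected there. At the root, use the single function $g$. Define an operator $Q_S$ on functions of the variables in $S$. At leaves $Q_S=I$, and at a node with children $L,R$,
$$Q_S=(Q_LP_L)\otimes(Q_RP_R).$$
Since the nodes are listed in post-order, $\tilde g=Q_{[n]}g$.

Let $H_L$ and $H_R$ be the inverse Gram matrices of the columns selected at $L$ and $R$. Then $(P_L\otimes P_R)g_{S,a}=\sum_{b,c}\theta_S(a,b,c)\,g_{L,b}\otimes g_{R,c}$, where
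$$\theta_S(a,b,c)=\sum_{b',c'}(H_L)_{bb'}(H_R)_{cc'}\,\langle g_{L,b'}\otimes g_{R,c'},\,g_{S,a}\rangle.$$
Each inner product here is the sum of a product of three restrictions of $g$. All three are $W$-circuits, so it is computable exactly in polynomial time. Applying $Q_L\otimes Q_R$ gives
$$Q_Sg_{S,a}=\sum_{b,c}\theta_S(a,b,c)\,(Q_Lg_{L,b})\otimes(Q_Rg_{R,c}).$$
So the functions $Q_Sg_{S,a}$ form a $V$-circuit of width $r$ for $\tilde g$. By Proposition 3.3, $h$ has a $V$-circuit of width $\kappa r$, which is the stated bound.

For every $p\in\mathcal C(V,w)$, the embedding $\mu_p$ has a $V$-circuit of width $m=\kappa w$. The first claim of Proposition 4.5 therefore gives $\tau\le\delta_{V,w}(q)$. Finally, $\langle p,h\rangle=\langle\mu_p,\tilde g\rangle$ and $8n\sqrt\eta=\varepsilon$, so its second claim gives (1). If $\delta_{V,w}(q)=0$, then all residuals vanish by (2), and $\tilde g=g$. ∎

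### Proposition 4.9

Consider a piece $g$ with more than $\ell/2$ variables. Call a unit *large* if its scope has more than $\ell/2$ variables. Input units are not large. All inputs of a large sum are large, and at most one input of a product is large.

Let $\mathcal T$ be the set of large products with no large input. Induction over the large units gives
$$g=\sum_{t\in\mathcal T}o_t\cdot t_L\cdot t_R.$$
Here $t_L,t_R$ are the inputs of $t$. The circuit $o_t$ is obtained by replacing $t$ with the constant $1$ and deleting the other large units that do not have $t$ below them. Each remaining large unit loses exactly the scope of $t$, so $o_t$ is a piece on the other variables.

The three factors have disjoint scopes with at most $\ell/2$ variables each, and none is a larger circuit than $g$. All terms are nonnegative, so $\|o_t\|\|t_L\|\|t_R\|\le\|g\|$. Expand every piece with more than $\ell/2$ variables in this way, and give each factor the color of its piece. ∎

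### Proposition 4.10

Order the shared variables. For an assignment $\alpha$ to a prefix of them, put
$$T_\alpha=\sum_{a\text{ extends }\alpha}f_a\otimes g_a,\qquad\nu_\alpha=\|f_\alpha\|\|g_\alpha\|,\qquad t_\alpha=T_\alpha/\nu_\alpha,$$
with $t_\alpha=0$ if $\nu_\alpha=0$. Cauchy–Schwarz gives $\|t_\alpha\|\le1$ and $\sum_b\nu_{\alpha b}\le\nu_\alpha$, where $b$ ranges over the values of the next variable. Since $T_\alpha=\sum_bT_{\alpha b}$,
$$t_\alpha\in\mathrm{conv}\bigl(\{0\}\cup\{t_{\alpha b}:b\in[D]\}\bigr).\tag{6}$$

*Available estimates.* The number $\nu_\alpha^2$ is both the value and the scale of a $(4,\ell)$-network. That network has two copies of $f_\alpha$ and, on separate variables, two copies of $g_\alpha$. One evaluation and an approximate square root give a rational $\hat\nu_\alpha\in(1\pm\xi)\nu_\alpha$. In particular, zeros are recognized. If $\nu_\emptyset=0$, we return the empty list.

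The number $\langle T_\alpha,T_\beta\rangle$ is the value of a $(4,\ell)$-network of scale $\nu_\alpha\nu_\beta$. Its red pieces are $f_\alpha,g_\beta$ and its blue pieces are $g_\alpha,f_\beta$, with separate copies of the shared variables for $\alpha$ and $\beta$. Dividing its estimate by $\hat\nu_\alpha\hat\nu_\beta$ gives $\langle t_\alpha,t_\beta\rangle$ with error at most $(1+\xi)/(1-\xi)^2-1\le4\xi$.

*Selection.* Let $N=\lceil1/\xi\rceil$. We choose $v_1,\dots,v_N$, each equal to $0$ or to $t_a$ for a complete assignment $a$. Put
$$R_j=\frac1N\sum_{i\le j}(t_\emptyset-v_i).$$
Any $\langle R_j,t_\alpha\rangle$ can be estimated within $8\xi$.

To choose $v_{j+1}$, start at $\alpha=\emptyset$. Among $0$ and the $t_{\alpha b}$, move to the vector with the largest estimated inner product with $R_j$. Continue until reaching $0$ or a complete assignment. By (6), each move lowers the true inner product by at most $16\xi$. Hence $\langle R_j,t_\emptyset-v_{j+1}\rangle\le16\ell\xi$, and
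$$\|R_{j+1}\|^2\le\|R_j\|^2+\frac{32\ell\xi}{N}+\frac4{N^2}.$$
It follows that $\|R_N\|\le6\sqrt{\ell\xi}$.

Discard the $v_i$ chosen to be $0$. Give each remaining $v_i=t_{a_i}$ the weight $\omega_i=\hat\nu_\emptyset/(N\hat\nu_{a_i})$, which is within a factor $1\pm3\xi$ of $\nu_\emptyset/(N\nu_{a_i})$. Then $\sum_i\omega_i\nu_{a_i}\le2\nu_\emptyset$, and
$$\|T-\widetilde T\|\le(6\sqrt{\ell\xi}+3\xi)\,\nu_\emptyset\le7\sqrt{\ell\xi}\,\nu_\emptyset.\qquad∎$$

### Proposition 4.11

We use a standard inequality. If every variable belongs to exactly two of the real functions $F_j$, then
$$\Bigl|\sum_{\mathbf z}\prod_jF_j\Bigr|\le\prod_j\|F_j\|.\tag{7}$$
To prove it, repeatedly merge two functions by summing over all their shared variables, using $\|XY\|\le\|X\|\|Y\|$ for matrices.

Join two pieces by an edge if they share a variable. This graph is bipartite and has at most 36 edges. Put $\zeta=49\ell\xi$. We show by induction on $j$ how to $9^j\zeta$-evaluate a network with at most $j$ edges.

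Suppose that no two edges are vertex-disjoint. The graph has no triangle, so some piece meets every edge. The other pieces have pairwise disjoint scopes. Multiplying them into one piece gives a $(2,\ell)$-network with the same value and scale, which we $\xi$-evaluate. This is the only step that enlarges a piece.

Otherwise take two vertex-disjoint edges. Apply Proposition 4.10 to both, obtaining $T,\widetilde T$ and $T',\widetilde T'$. With the other pieces fixed, the value of the network is a bilinear form $\Phi(T,T')$, and
$$\Phi(T,T')=\Phi(\widetilde T,T')+\Phi(T,\widetilde T')-\Phi(\widetilde T,\widetilde T')+\Phi(T-\widetilde T,T'-\widetilde T').$$
Let $\mathcal N$ be the scale of the network. By (7), the last term is at most $\zeta\mathcal N$ in absolute value, and we drop it.

Each of the other three terms is a weighted sum of values of $(12,\ell)$-networks with fewer edges. By Proposition 4.10, the weighted sums of their scales are at most $2\mathcal N$, $2\mathcal N$ and $4\mathcal N$. Evaluating them recursively gives total error at most
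$$\zeta\mathcal N+8\cdot9^{j-1}\zeta\mathcal N\le9^j\zeta\mathcal N.$$
The recursion has depth at most 36 and branching $O(\xi^{-2})$. Take $C=49\cdot9^{36}$. ∎

### Theorem 4.7

It suffices to treat one product kernel. Indeed, for $k=\sum_j\gamma_jk_j$, Cauchy–Schwarz gives
$$\sum_j\gamma_j\sqrt{M_{k_j}(p,p)M_{k_j}(q,q)}\le\sqrt{M_k(p,p)M_k(q,q)}.$$

Replace each input table $f(x_i)$ of $p$ and $q$ by $\sum_{x_i}f(x_i)\varphi_i(x_i,z_i)$. By smoothness and decomposability, the results are pieces computing $\mu_p$ and $\mu_q$. Guarantee (3) asks for an $\varepsilon$-evaluation of the network formed by these two pieces.

Start with $\ell$ equal to the least power of two that is at least $n$. To $\xi$-evaluate a $(4,\ell)$-network, apply Proposition 4.9. Then evaluate each resulting network with accuracy $\xi/u^4$ by Proposition 4.11. This calls only on $(4,\ell/2)$-networks. For $\ell=1$, enumerate all assignments.

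There are $O(\log n)$ levels. Piece sizes grow by a constant factor per level, so they remain $s^{O(1)}$. The required accuracy shrinks by a factor $s^{O(1)}$ per level, so it is always at least $\varepsilon s^{-O(\log n)}$. Each call therefore makes at most $s^{O(\log n)}\varepsilon^{-O(1)}$ calls at the next level. Its remaining operation count, and the factor by which it can lengthen the rationals returned to it, obey a bound of the same form. Multiplying over the levels gives time $s^{O(\log^2n)}\varepsilon^{-O(\log n)}$. ∎

### Theorem 2.2

Counting perfect matchings in 3-regular bipartite graphs is #P-hard [Dagum and Luby, 1992]. Take such a graph with $N$ vertices on each side and $Z$ perfect matchings. Put $U=3^N$ and use one bit per edge.

Let $p_0$ be uniform on the edge sets with exactly one edge at each left vertex. Define $q_0$ likewise for the right vertices. Each is a product of mixtures of three point masses, so each is a structured PC. Moreover $\langle p_0,q_0\rangle=Z/U^2$.

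Replace every bit by $j$ identical copies to obtain structured PCs $p_1,q_1$. Choose $j=O(N)$ with $\lambda^j<1/(4U^2)$. Then $|M_{k_\lambda}(p_1,q_1)-Z/U^2|<1/(4U^2)$. So estimating $M_{k_\lambda}(p_1,q_1)$ within $1/(4U^2)$ is #P-hard. Also $\mathrm{MMD}^2(p_1,q_1)\le2$.

**(a)** The claim for binary $\varepsilon$ follows by taking $\varepsilon=1/(8U^2)$. For the other claim, let $o$ be the point mass at $\mathbf 0$, and put
$$p=(1-\alpha)o+\alpha p_1,\qquad q=(1-\alpha)o+\alpha q_1.$$
These PCs are structured, and $\mathrm{MMD}(p,q)\le\sqrt2\alpha$. The value $M_{k_\lambda}(p,q)$ equals $\alpha^2M_{k_\lambda}(p_1,q_1)$ plus terms involving $o$, which are exactly computable. The assumed estimate therefore gives $M_{k_\lambda}(p_1,q_1)$ within $O(\alpha^c)$. Take $\alpha=2^{-C'N}$ for a large enough constant $C'$.

**(b)** Put $q=q_1$ and $p=(1-\alpha)q_1+\alpha p_1$. Then $\mathrm{MMD}^2(p,q)\le2\alpha^2$, and
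$$M_{k_\lambda}(p,q)=(1-\alpha)M_{k_\lambda}(q_1,q_1)+\alpha M_{k_\lambda}(p_1,q_1).$$
The first term is exactly computable, so we obtain $M_{k_\lambda}(p_1,q_1)$ within $2\alpha$. Take $\alpha=1/(8U^2)$.

**(c)** Add one bit with basis vectors $e_0,e_1$. Put $p=e_0\otimes p_0$ and $q=e_1\otimes q_0$, so that $\sqrt U p$ and $\sqrt U q$ are orthonormal.

For a vertex $v$, let $\Pi_v$ act on its three edge bits as the orthogonal projection onto the sum of the three basis vectors of Hamming weight one. On the other bits it is the identity. Define
$$H=e_0e_0^\top\otimes\sum_{v\text{ left}}(I-\Pi_v)+e_1e_1^\top\otimes\sum_{v\text{ right}}(I-\Pi_v).$$
The projections on each side commute. So the null space of $H$ is spanned by $p$ and $q$, and all other eigenvalues are at least 1.

Let $\rho=Z/U\in[0,1]$. Suppose we know $\beta$ and $t\le1$ with $|\rho-\beta|\le t$. Initially $\beta=0$ and $t=1$. Put
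$$B=(e_0e_1^\top+e_1e_0^\top)\otimes\bigl(I-\tfrac{\beta}{U}\mathbf 1\mathbf 1^\top\bigr).$$
Then $p^\top Bp=q^\top Bq=0$ and $p^\top Bq=(\rho-\beta)/U$. The operator norm of $B$ is at most $b=1+2\cdot8^N$. Let $k$ have matrix
$$K=(b+b^2/t)H+B+2tI+\Lambda\mathbf 1\mathbf 1^\top,$$
with $\Lambda>0$ large enough to make every entry positive. This is a signed sum of $O(N)$ fully factorized functions.

For $x$ in the null space of $H$ and $y$ orthogonal to it,
$$(x+y)^\top K(x+y)\ge t\|x\|^2-2b\|x\|\|y\|+\frac{b^2}{t}\|y\|^2\ge0,$$
so $k$ is positive definite. Moreover,
$$M_k(p,q)=\frac{\rho-\beta}{U}+\Lambda,\qquad\mathrm{MMD}^2(p,q)=\frac{4t-2(\rho-\beta)}{U}\le\frac{6t}{U}.$$
An estimate with error $\mathrm{MMD}^2(p,q)/24$ determines $\rho$ within $t/4$. Rounding to a multiple of $t/2$ gives a new $\beta$ with $|\rho-\beta|\le t/2$. After $O(N)$ rounds, all with inputs of polynomial length, the integer $Z=U\rho$ is determined. ∎
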